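\documentclass[12pt]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\hypersetup{urlcolor=blue, linkcolor=blue, citecolor=red}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\MM}{\mathfrak{M}}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Global Optimization by Optimal Stabilization]{Global Optimization by Optimal Stabilization: An Elementary Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Huang, Kalise and Kouhkouh states that the optimal trajectories of a control problem built from a non-convex function eventually stay in a prescribed neighborhood of its global minimizers, provided the discount rate is small and the horizon is long. We give a one-page proof, which compares the trajectory with a single competitor and treats the three formulations of the problem at once. It uses no Hamilton--Jacobi--Bellman equation, no regularity of the value function, no occupation measure and no bound on the controls. The entrance time is explicit and is independent of the discount rate and of the horizon. The same argument covers quasi-optimal trajectories, under a condition on the error which is sharp up to a constant.
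\end{abstract}

\maketitle

\section{Introduction}

Let $f:\mathbb{R}^n\to\mathbb{R}$ be continuous and possibly non-convex. One way to look for its global minimizers is to follow the optimal trajectories of the control problem
\begin{equation}\label{OCP}
\begin{aligned}
\text{minimize}\quad & \mathscr{J}(x,\alpha):=\int_0^t\Big(\frac12|\alpha(r)|^2+f(y(r))\Big)e^{-\lambda r}\dd r,\\
\text{subject to}\quad & \dot y(r)=\alpha(r),\qquad y(0)=x\in\mathbb{R}^n .
\end{aligned}
\end{equation}
Huang, Kalise and Kouhkouh \cite{HKK} study three versions of this problem:
\begin{enumerate}[label=\underline{\textit{Case \arabic*}}., leftmargin=5em]
\item $t<\infty$ and $\lambda>0$ (finite horizon, with discount);
\item $t=\infty$ and $\lambda>0$ (infinite horizon, with discount);
\item $t<\infty$ and $\lambda=0$ (finite horizon, without discount).
\end{enumerate}
Below, $(\lambda,t)$ always belongs to one of these cases, and $[\tau,t]$ means $[\tau,\infty)$ when $t=\infty$.

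The admissible controls are the locally integrable functions $\alpha:[0,\infty)\to\mathbb{R}^n$ with $|\alpha|\le M$, where $M\in[1,\infty]$ is fixed. This includes both the unconstrained and the constrained problem of \cite{HKK}. For $\varepsilon\ge0$, a control $\alpha$ and its trajectory are \emph{$\varepsilon$-optimal} if $\mathscr{J}(x,\alpha)\le\mathscr{J}(x,\beta)+\varepsilon$ for every admissible $\beta$. They are \emph{optimal} if this holds with $\varepsilon=0$.

The hypotheses on $f$ are those of \cite{HKK}, and they are in force in the whole paper.

\medskip
\textbf{Assumptions (A)}
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item\label{A1} $f$ is continuous, and both $\underline f:=\inf f$ and $\overline f:=\sup f$ are finite.
\item\label{A2} The set $\MM:=\{z\in\mathbb{R}^n: f(z)=\underline f\}$ is not empty.
\item\label{A3} To each $\delta>0$ corresponds a number $\gamma(\delta)>0$ such that $f(z)-\underline f>\gamma(\delta)$ whenever $\dist(z,\MM)>\delta$.
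\end{enumerate}

\subsection{Contribution}
We give a short proof of the main theorem of \cite{HKK} in an explicit form. Given a tolerance $\eta>0$ and a radius $D\ge0$, set
\begin{equation}\label{constants}
\begin{gathered}
R:=\frac12+\overline f-\underline f,\qquad \kappa:=\sqrt{2\gamma(\eta/2)},\\
\delta:=\frac\eta2\min\Big\{1,\frac{\kappa}{4R}\Big\},\qquad \tau:=\frac{4R(D+\delta)}{\gamma(\delta)} .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm: main}
Assume \textbf{(A)}. Let $0\le\lambda\le1/\tau$, $\tau\le t\le\infty$ and $\dist(x,\MM)\le D$. Then, in each of the three cases, every optimal trajectory $y(\cdot)$ of \eqref{OCP} satisfies
\begin{equation}\label{goal}
\dist(y(s),\MM)\le\eta
\end{equation}
for all $s\in[\tau,t]$. More generally, every $\varepsilon$-optimal trajectory satisfies \eqref{goal} at all times $s\in[\tau,t]$ such that
\begin{equation}\label{eps}
\varepsilon\,e^{\lambda s}\le R\,\delta .
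\end{equation}
\end{theorem}

The first assertion contains \cite[Theorem 1.1]{HKK}, with one time $\tau$ that serves for all small $\lambda$ and all large $t$. The second gives the quasi-optimal version \cite[Theorem 5.1]{HKK} in Cases 1 and 3, since \eqref{eps} holds on the whole of $[\tau,t]$ when $\varepsilon\le R\delta e^{-\lambda t}$. If $\lambda t\le1$, as in Case 3 and in the choice $t=1/\lambda$ of \cite[Remark 3.3]{HKK}, it is enough that $\varepsilon\le R\delta/e$. This threshold depends only on $f$ and $\eta$.

The one remaining assertion of \cite[Theorem 5.1]{HKK}, namely Case 2 with $\varepsilon>0$ on the whole half-line, is false as stated for every non-constant $f$. We prove this in Appendix~\ref{appendix}, where we also show that \eqref{eps} is the right restriction up to the value of the constant.

The proof in \cite{HKK} starts from a gradient bound for the value function, obtained from the Hamilton--Jacobi--Bellman equation by a comparison principle, mollification and stability of viscosity solutions. This yields a bound on the controls, then upper and lower estimates for occupation measures, and finally reachability and Lyapunov stability in each case. The stability estimate involves the exponential of $\lambda$ times the exit time, a factor which has no a priori bound when $t=\infty$ (see the proof of \cite[Theorem 4.4]{HKK}).

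Our argument looks backwards from the time $s$ at which \eqref{goal} is to be checked. We compare the trajectory with the one that heads straight for $\MM$ at the \emph{last} time before $s$ at which it was $\delta$-close to $\MM$. This one comparison shows that such a time exists, that it is too recent for the discount to matter, and that the cost paid since then is too small to carry the trajectory to a distance greater than $\eta$.

\subsection{Related literature}
The closest earlier works are \cite{HKK} and the paper of Bardi and Kouhkouh \cite{BK} on which it builds. The latter proves convergence to $\MM$ for an exit-time problem arising in the limits $\lambda\to0$ and $t\to\infty$. The division into reachability and stability comes from these papers, and the unit-speed segment to $\MM$ already serves as a competitor, from the initial point, in the proof of \cite[Theorem 3.2]{BK}. Replacing part of an approximate minimizer by a cheaper path is a standard device of turnpike theory; see for instance \cite{Z}. Bounding an action from below by a length, as in Lemma~\ref{lem: stab}, is the classical Modica--Mortola trick \cite{Mo}. Our contribution is only to combine these devices so that nothing else is needed.

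For general control systems, stability under small discount is usually proved by showing that the value function is a Lyapunov function. See Gaitsgory, Gr\"une and Thatcher \cite{GGT} in continuous time, and \cite{PBND,GPBND} in discrete time. The companion paper \cite{HKK2} follows this route in Case 2 and obtains exponential rates, under an additional inequality between $f$ and the value function. We do not address such rates. That near-optimal trajectories of discounted problems can be localized only on bounded time intervals is known in discrete time \cite{GKW}, and the analogue of the quantity $\varepsilon e^{\lambda s}$ appears in the proof of \cite[Theorem 3.4]{GK}. None of these results is used in our proofs.

The paper proceeds as follows. \textbf{Section \ref{sec: prelim}} contains the comparison estimate. \textbf{Section \ref{sec: reach}} deduces \emph{reachability} from it, and \textbf{Section \ref{sec: stab}} gives the inequality responsible for \emph{stability}. \textbf{Section \ref{sec: conclusion}} puts the two together. \textbf{Appendix \ref{appendix}}, which is not needed for the proof, explains why the restrictions on $\varepsilon$ and $x$ cannot be dropped.

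\section{Preliminaries}\label{sec: prelim}

Subtracting $\underline f$ from $f$ changes the cost of every control by the same finite amount, so from now on $\underline f=0$. For a control $\alpha$ with trajectory $y$, write
\[
\ell(r):=\frac12|\alpha(r)|^2+f(y(r))\ge0,\qquad \rho(r):=\dist(y(r),\MM).
\]
The function $\rho$ is continuous, and $\ell\le R$ wherever $|\alpha|\le1$.

\begin{lemma}\label{lem: comp}
Let $\alpha$ be $\varepsilon$-optimal. For all finite times $0\le a\le b\le t$,
\begin{equation}\label{comp}
\int_a^b\ell(r)\dd r\le e^{\lambda(b-a)}R\,\rho(a)+\varepsilon\,e^{\lambda b}.
\end{equation}
\end{lemma}

\begin{proof}
Consider the competitor that follows $y$ up to time $a$, then moves at unit speed to a nearest point of the closed set $\MM$, and stays there. After time $a$, its running cost is at most $R$ for a time $\rho(a)$ and is zero afterwards. The two trajectories have the same finite cost on $[0,a]$. Hence, whether or not the competitor arrives before time $t$, $\varepsilon$-optimality gives
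\begin{equation}\label{tail}
\int_a^t\ell(r)\,e^{-\lambda r}\dd r\le e^{-\lambda a}R\,\rho(a)+\varepsilon .
\end{equation}
The left-hand side is at least $e^{-\lambda b}\int_a^b\ell(r)\dd r$.
\end{proof}

\section{Reachability of the global minimizers}\label{sec: reach}

We show that the trajectory has come close to $\MM$ by time $s$, and has paid little since.

\begin{lemma}\label{lem: reach}
In the setting of Theorem \ref{thm: main}, let $y(\cdot)$ be $\varepsilon$-optimal and let $s\in[\tau,t]$ satisfy \eqref{eps}. Then there is $a\in[0,s]$ such that
\[
\rho(a)\le\delta\qquad\text{and}\qquad\int_a^s\ell(r)\dd r\le4R\delta .
\]
\end{lemma}

\begin{proof}
Let $a$ be the last time in $[0,s]$ at which $\rho\le\delta$, and let $a=0$ if there is no such time. Either way, $\rho(a)\le D+\delta$, and $\ell\ge\gamma(\delta)$ on $(a,s]$ by \ref{A3}. Put $b:=\min\{s,a+\tau\}$. Lemma \ref{lem: comp}, together with $\lambda\tau\le1$ and \eqref{eps}, yields
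\begin{equation}\label{key}
(b-a)\,\gamma(\delta)\le\int_a^b\ell(r)\dd r\le eR\,\rho(a)+R\delta<4R(D+\delta)=\tau\,\gamma(\delta).
\end{equation}
Thus $b<a+\tau$, so that $b=s$ and $a>s-\tau\ge0$. Since $a>0$, its definition gives $\rho(a)\le\delta$. The second inequality in \eqref{key} now implies $\int_a^s\ell(r)\dd r\le4R\delta$.
\end{proof}

\section{Stability of the global minimizers}\label{sec: stab}

A trajectory that pays little cannot move far from $\MM$. Optimality plays no role here.

\begin{lemma}\label{lem: stab}
If $0\le a\le s<\infty$ and an admissible trajectory satisfies $\rho(a)\le\eta/2$, then
\[
\rho(s)\le\frac\eta2+\frac1\kappa\int_a^s\ell(r)\dd r .
\]
\end{lemma}

\begin{proof}
Let $c$ be the last time in $[a,s]$ at which $\rho\le\eta/2$. On $(c,s]$, Assumption \ref{A3} gives $\ell\ge\frac12|\alpha|^2+\frac12\kappa^2\ge\kappa|\alpha|$. Therefore
\[
\rho(s)\le\rho(c)+\int_c^s|\alpha(r)|\dd r\le\frac\eta2+\frac1\kappa\int_a^s\ell(r)\dd r .\qedhere
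\]
\end{proof}

\section{Conclusion: Proof of the convergence theorem}\label{sec: conclusion}

\begin{proof}[Proof of Theorem \ref{thm: main}]
Let $s\in[\tau,t]$ satisfy \eqref{eps}, which is no restriction when $\varepsilon=0$. Take $a$ from Lemma \ref{lem: reach}. Since $\rho(a)\le\delta\le\eta/2$, Lemma \ref{lem: stab} and the choice of $\delta$ in \eqref{constants} give
\[
\dist(y(s),\MM)\le\frac\eta2+\frac{4R\delta}{\kappa}\le\eta .\qedhere
\]
\end{proof}

We end with two by-products of the argument.

\begin{remark}
The hypothesis $s\ge\tau$ was used only to obtain $\rho(a)\le\delta$, which is automatic if $\dist(x,\MM)\le\delta$. Thus, for $\lambda\le1/\tau$, an optimal trajectory that starts within $\delta$ of $\MM$ stays within $\eta$ of $\MM$ on all of $[0,t]$. Also, by \eqref{tail} with $a=0$, the discounted time that an $\varepsilon$-optimal trajectory spends in $\{f>\underline f+\theta\}$ is at most $(R\dist(x,\MM)+\varepsilon)/\theta$ for every $\theta>0$. This is the occupation estimate of \cite[Section 3]{HKK}, with a different constant $R$.
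\end{remark}

\begin{remark}
In Case 2, a stronger notion of quasi-optimality gives \eqref{goal} on the whole half-line. Suppose that, for every $a\ge0$, the control $\alpha(a+\cdot)$ is $\varepsilon$-optimal for the initial point $y(a)$. Then the error term in \eqref{tail} becomes $\varepsilon e^{-\lambda a}$, and the one in \eqref{comp} becomes $\varepsilon e^{\lambda(b-a)}$. If $\varepsilon\le R\delta/e$, then \eqref{key}, and with it \eqref{goal}, holds for all $s\ge\tau$.
\end{remark}

\appendix

\section{Necessity of the restrictions in Theorem \ref{thm: main}}\label{appendix}

We keep the normalization $\underline f=0$, and begin with condition \eqref{eps}.

\begin{proposition}\label{prop: eps}
Let $z\in\mathbb{R}^n$ be such that $L:=\dist(z,\MM)>0$.
\begin{enumerate}[label=(\roman*)]
\item In Case 2, for every $x\in\mathbb{R}^n$, $\lambda>0$ and $\varepsilon>0$, some $\varepsilon$-optimal trajectory equals $z$ at all large times.
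\item In any of the three cases, let $x$ be a point of $\MM$ nearest to $z$, and let $s\in[L,t]$. If $\varepsilon e^{\lambda s}\ge2RLe^{\lambda L}$, then some $\varepsilon$-optimal trajectory satisfies $y(s)=z$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Follow an $(\varepsilon/2)$-optimal trajectory up to a time $a$, then move to $z$ at unit speed and stop. The cost exceeds the infimum by at most $\varepsilon/2+Re^{-\lambda a}/\lambda$, which is less than $\varepsilon$ for large $a$.

(ii) Since $x\in\MM$, the infimum of the cost is $0$. Wait at $x$ until time $s-L$, go to $z$ and back at unit speed, and stop. This costs at most $2RLe^{-\lambda(s-L)}\le\varepsilon$.
\end{proof}

Such a point $z$ exists whenever $f$ is not constant. Take $\eta<L$. By (i), no choice of $\lambda>0$ and $\varepsilon>0$ in Case 2 makes all $\varepsilon$-optimal trajectories satisfy \eqref{goal} at all large times. By (ii), $\varepsilon$ must be small in terms of $\eta$ in every case, and Theorem \ref{thm: main} fails if the right-hand side of \eqref{eps} is replaced by the constant $2RLe^{L/\tau}$.

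Finally, our threshold $1/\tau$ for the discount rate is of order $1/D$ for large $D$, as is the one in \cite[Remark 3.3]{HKK}. This dependence on the initial point is unavoidable.

\begin{proposition}
Let $f(z)=\min\{|z|,1\}$, which satisfies \textbf{(A)}. In Cases 1 and 2, the constant trajectory is optimal whenever $|x|\ge1+\sqrt2/\lambda$.
\end{proposition}

\begin{proof}
The constant trajectory costs at most $1/\lambda$, and no trajectory that avoids the closed unit ball is cheaper. If a trajectory first meets this ball at a time $T\in[0,t]$, the Cauchy--Schwarz inequality gives
\[
\frac{2}{\lambda^2}\le\Big(\int_0^T|\alpha(r)|\dd r\Big)^2\le\frac{e^{\lambda T}}{\lambda}\int_0^T|\alpha(r)|^2e^{-\lambda r}\dd r .
\]
Its cost on $[0,T]$ is therefore at least $e^{-\lambda T}/\lambda+(1-e^{-\lambda T})/\lambda=1/\lambda$.
\end{proof}

\end{document}
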